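# How Fast Can Demonstrations Erase a Prompt Template? Tight Bounds for Transformers with CoT

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian analyses of In-Context Learning (ICL) predict that demonstrations erase the effect of the prompt template exponentially fast. Tong, Zeng and Zhang (2026a) prove this for the posterior predictive and transfer it to a trained model up to an additive approximation term. We determine how much of this rate a Transformer can attain. Consider a fixed softmax Transformer with analytic activations and arbitrary attention masks, which reads $N$ demonstrations and samples $T\le N$ tokens, including its Chain-of-Thought (CoT). Suppose the template has a constant effect on just one possible sequence of $N$ demonstrations, such as an ambiguous one. We prove that (i) its mean effect under random demonstrations is at least $\exp(-O(T\log(2+N/T)))$, and (ii) for most distributions in a natural one-parameter family it is at least $\exp(-O(T))$, however large $N$ is. A single one-layer Transformer attains both bounds. The Bayesian rate therefore requires a CoT of linear length, and linear length suffices on a two-task example. A CoT that runs until the model samples a stop token gives at best polynomial decay.

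## 1 Introduction

In ICL, a model receives an instruction and a list of demonstrations. When the demonstrations leave the task open, the instruction should decide the answer. When they identify the task, the instruction should stop mattering. A Bayesian predictor does both. Tong et al. (2026a, Theorem 4.3) show that, for five common prompt formats, changing the template moves its prediction by at most $2\beta e^{-\alpha N}$ with high probability. For a trained model $q_\theta$ and the Bayesian predictor $q^*$, their Corollary 4.5 gives
$$\mathbb E\,|q_\theta(z(i))-q_\theta(z(i'))|\le 2\beta e^{-\alpha N}+2\,\mathbb E\,|q_\theta(z)-q^*(z)|.\tag{1}$$
Their later treatment of unsupported instructions retains such an additive term (Tong et al., 2026b).

Is that term an artifact of the triangle inequality? A model may be far from $q^*$ and still give equal answers under two templates, so a lower bound on the approximation error would not settle the question. We bound the left side of (1) from below.

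Our starting point is the distinction that Tong et al. (2026a) draw between ambiguous and identifying demonstrations. A long list of ambiguous demonstrations is exponentially rare. We show that a Transformer nevertheless cannot confine its dependence on the template to such lists.

**Our Contributions.**

- **A Lower Bound on Template Sensitivity.** For every fixed analytic Transformer, constant sensitivity on one prompt forces sensitivity $(2+N/T)^{-O(T)}$ on random prompts with probability $e^{-O(T)}$. Without CoT, this is an inverse-polynomial effect with constant probability.

- **No Decay for Most Demonstration Distributions.** For most values of the frequency of ambiguous demonstrations, the mean sensitivity is at least $e^{-O(T)}$, independently of $N$.

- **The Exact Benefit of CoT.** One set of weights, with suitable masks, follows the instruction on ambiguous prompts, solves the task on typical prompts, and matches both lower bounds for every $1\le T\le N$.

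The results are asymptotic, and we report no experiments. Appendix B discusses earlier work.

## 2 When Sensitivity to Prompt Templates Cannot Vanish

### 2.1 Problem Setup

**Prompt templates.** Let $\mathcal V$ be a finite vocabulary and $\Sigma$ a finite set of demonstrations. A *template* maps $\xi\in\Sigma^N$ to a prompt $z(\xi)$. Its length is arbitrary but independent of $\xi$, and each token depends on at most one $\xi_n$. With demonstrations padded to a common length, this covers all six formats of Tong et al. (2026a): single, repeated or varying instructions, correct or incorrect.

**Analytic Transformers.** Position $j$ starts in state $h_j=(\mathrm{emb}(z_j),P_j)$, where $P_j\in[-1,1]^{m_0}$. In each of finitely many layers, each of finitely many heads computes
$$\frac{\sum_{k\le j}\pi_{jk}\,e^{\langle Q(h_j),R_{jk}K(h_k)\rangle}\,V(h_k)}{\sum_{k\le j}\pi_{jk}\,e^{\langle Q(h_j),R_{jk}K(h_k)\rangle}}.\tag{2}$$
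Here $\pi_{j\cdot}$ is any probability vector and $\|R_{jk}\|_{\mathrm{op}}\le1$. A map $\Phi$ then computes the new state from $h_j$ and the head outputs. The next token is sampled from $\mathrm{softmax}(U(h))$, where $h$ is the final state at the last position. The maps $Q,K,V,\Phi,U$ are real analytic on all of their Euclidean domains and may differ across layers and heads.

We call these maps and the embedding the *weights*. We call $(P,R,\pi)$ the *positional scheme*. The weights are fixed. The scheme may depend on $N$, the generation length, the layer and the head, but not on the tokens.

The class includes GELU, SwiGLU, normalization with a positive stabilizing constant, rotary encodings, and any fixed positive temperature. Through $\pi$ it includes all attention masks and additive positional biases, even unbounded ones.

**Sensitivity.** The model either samples $T\ge1$ tokens or is *self-terminating*: it samples without a length limit until a designated stop token appears. The answer is an arbitrary function of the sampled string. Fix a candidate answer, and let $q_z(\xi)$ be its probability on prompt $z(\xi)$. For two templates $z,z'$, put
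$$\Delta(\xi)=q_z(\xi)-q_{z'}(\xi).$$
Demonstrations are drawn i.i.d. from a distribution $\mu$ on $\Sigma$.

**Assumption 2.1 (One Sensitive Prompt).** There are $\gamma,\delta\in(0,1]$ and a *witness* $\xi^*\in\Sigma^N$ with $|\Delta(\xi^*)|\ge\gamma$ and $\mu(\xi_n^*)\ge\delta$ for all $n$.

Some such assumption is necessary, since a model can ignore the template altogether. We write
$$D=T+\log(1/\gamma),$$
and set $D=1+\log(1/\gamma)$ for self-terminating generation.

### 2.2 Lower Bound for a Fixed Demonstration Distribution

**Theorem 2.2 (Persistence of Template Sensitivity).** *There is a constant $C$, depending only on the weights and $\delta$, such that under Assumption 2.1*
$$\mathbb P\Big(|\Delta|\ge(2+N/D)^{-CD}\Big)\ge e^{-CD}.$$
*In particular, $\mathbb E|\Delta|\ge(2+N/D)^{-3CD}$.*

*Proof Sketch.*

1. *Bound the interactions between demonstrations.* For some fixed $r>0$, the $k$-th order mixed differences of $\Delta$, summed in absolute value over all $k$-sets of demonstrations, are at most $e^{O(T)}r^{-k}$.
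2. *Connect typical prompts to the witness.* Replace each $\xi_n$ by $\xi^*_n$ with probability $s$, and let $g(s)$ be the mean of $\Delta$. By Step 1, $|g|\le e^{O(T)}$ on a fixed complex neighborhood of $[0,1]$.
3. *Bound the Taylor coefficients.* If $|\Delta|$ is small with high probability, the first $O(D)$ coefficients of $g$ at $0$ are small.
4. *Extrapolate.* These coefficients determine $g(1)=\Delta(\xi^*)$ up to $\gamma/3$, which gives a contradiction.

Appendix C gives the complete proof. ∎

Since $x\log(2+1/x)\to0$ as $x\to0$, we obtain the following.

**Corollary 2.3 (Failure of Exponential Decay).** *Fix the weights and $\delta,\alpha,\beta>0$, and let $N\to\infty$.*

1. *If $\mathbb E|\Delta|\le\beta e^{-\alpha N}$, then $D=\Omega(N)$.*
2. *If $D$ stays bounded, then $|\Delta|\le\beta e^{-\alpha N}$ fails with probability bounded away from zero.*

Thus a model that samples $o(N)$ tokens can satisfy (1) without the additive term only by being exponentially insensitive on every prompt in the support. That includes the prompts on which the instruction is the only evidence about the task.

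### 2.3 Lower Bound for Most Demonstration Distributions

Let $\mathbb P_s$ be the law obtained by independently replacing each $\xi_n$ with $\xi_n^*$ with probability $s$. If the witness repeats one ambiguous demonstration, then $\mathbb P_s$ describes i.i.d. demonstrations of the same task with a different input distribution. The task remains identifiable for every $s<1$.

**Theorem 2.4 (A Floor Independent of $N$).** *There is a constant $C$, depending only on the weights, with the following property. Under Assumption 2.1, for every $\lambda\in(0,1)$ and all $s\in[0,1]$ outside a set of Lebesgue measure at most $\lambda$,*
$$\mathbb E_s|\Delta|\ \ge\ |\mathbb E_s\Delta|\ \ge\ (\lambda/2)^{CD}.$$

The exceptional set may depend on $N$. Still, if $D$ stays bounded, Fatou's lemma shows that the set of $s$ for which $\mathbb E_s|\Delta|\to0$ has measure zero.

**Remark 2.5.** Attention to a single opening instruction may be diluted, leaving only $\gamma=N^{-O(1)}$. For bounded $T$, Theorem 2.2 then gives mean sensitivity at least $\exp(-O(\log^2N))$. Theorem 2.4 gives $N^{-O(1)}$ for fixed $\lambda$.

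## 3 CoT and Template Sensitivity: A Matching Construction

### 3.1 Problem Setup

Take $\mathcal V=\{\pm1\}$ and two tasks $t\in\{\pm1\}$, with
$$f_t(1)=1,\qquad f_t(-1)=t.$$
Inputs are uniform, and the query is $-1$. The input $1$ is ambiguous, like a country whose capital is also its largest city. The input $-1$ is identifying.

The two templates carry the instruction $i=1$ and $i=-1$, either once or repeatedly. The candidate answer is $1$, and the witness consists of $N$ ambiguous demonstrations. Under $\mathbb P_s$, each input is ambiguous with probability $(1+s)/2$.

Suppose the prior is uniform and the instruction, drawn once, equals $t$ with probability $0.99$. The Bayesian predictor then has $\Delta=0.98$ on the witness and $\Delta=0$ elsewhere, so $\mathbb E|\Delta|=0.98\cdot2^{-N}$.

### 3.2 Sensitivity in the Presence of CoT

**Theorem 3.1 (Matching Upper Bound).** *There are $c>0$ and a one-layer analytic Transformer with the following property. For all $1\le T\le N$ there is a positional scheme such that, with the $T$-th sampled token as the answer and for either task $t$:*

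- *(a) On the witness, the answer is $i$ with probability at least $0.99$.*
- *(b) If at least $N/8$ demonstrations are identifying, the answer is $t$ with probability at least $0.99$, under either instruction.*
- *(c) $\mathbb P_s(\Delta\ne0)\le e^{-cT}$ for every $s\in[0,1/2]$.*
- *(d) $\mathbb E_0|\Delta|\le(2+N/T)^{-cT}$.*

Part (a) gives Assumption 2.1 with $\gamma=0.98$ and $\delta=1/2$. Part (d) matches the magnitude in Theorem 2.2. Part (c) matches both its probability and the floor in Theorem 2.4. So for constant $\gamma$, the best attainable mean sensitivity is
$$\exp\big(-\Theta(T\log(2+N/T))\big)$$
at the fixed distribution, and $\exp(-\Theta(T))$ over an interval of distributions.

*Proof Sketch.* The model samples $\Theta(T)$ bits that are almost unbiased on typical prompts and almost always $+1$ on the witness. If the instruction were multiplied by their product, its mean effect on typical prompts would be tiny. However, sampling noise would destroy the product on the witness too.

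We replace the product by a noisy circuit of linear size, built from expanders. It corrects errors at a constant rate, and its mean output contains only monomials of linear degree. The CoT evaluates one gate per token. Appendix D gives the complete proof. ∎

### 3.3 The Role of Temperature and Analyticity

**Proposition 3.2.**

1. *If $T$ tokens are sampled from logits $U/\tau$ with $\tau\in(0,1]$, then Theorem 2.2 holds with $C=e^{C'/\tau}$, where $C'$ depends only on the weights and $\delta$.*
2. *With greedy decoding, or with one ReLU unit, a single token achieves (a), (b), and $\mathbb P_s(\Delta\neq0)\le e^{-N/32}$ for all $s\in[0,1/2]$.*

For constant $\gamma$, exponential decay therefore needs $N^{1-o(1)}$ tokens whenever $1/\tau=o(\log N)$. The second part shows that neither sampling nor analyticity can be dropped from the lower bounds.

## 4 Conclusion

A fixed analytic Transformer that responds to its template on one supported prompt also responds to it on random prompts. Sampled CoT reduces this effect at a rate that we determine up to constants in the exponent, and reaching the Bayesian rate takes linearly many tokens.

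The constants can be enormous, so the bounds give no numerical prediction for present models. They assume exact arithmetic and exclude hard expert routing and length-dependent scaling of attention logits. Tightness is proved for constant $\gamma$, using masks chosen for each $N$ and $T$. We do not know whether rotary encodings alone can attain the same rate.

## A List of Common Notations

- $N$, $T$: numbers of demonstrations and sampled tokens.
- $\Delta$: difference in answer probability between two templates.
- $\xi^*,\gamma,\delta$: the witness and its parameters.
- $\mathbb P_s,\mathbb E_s$: probability and expectation after replacement at rate $s$, with $\mathbb P=\mathbb P_0$.
- $\nabla_S$, $\|\cdot\|_r$: mixed differences and the interaction norm (Appendix C.1).

## B Related Work

**Bayesian accounts give upper bounds.** The latent-task view of ICL is due to Xie et al. (2022). Tong et al. (2026a) add templates, and propose extrapolating along a path between prompts with the Remez inequality. We borrow that strategy, using a path of distributions and aiming for a lower bound. Their result for inconsistent instructions (Theorem 4.7) is an upper bound that does not vanish, which does not itself show that sensitivity persists. Tong et al. (2026b) use analytic continuation along instruction paths, again for upper bounds.

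**Sensitivity of Transformers.** Hahn (2020), Barbero et al. (2024) and Pasten et al. (2025) show that changing a small part of a long prompt changes the output little. Xiang (2026) bounds the influence of a fixed prefix by $O((\log N)^{\mathrm{depth}-1}/N)$ and shows that a uniform-attention model attains this rate. These results do not exclude other weights that forget exponentially fast.

Nikolaou et al. (2025) use analyticity in the weights to show that distinct prompts have distinct representations for almost all weights. Amiri et al. (2025) prove linear CoT lower bounds for tasks such as parity under hard attention. To our knowledge, neither a quantitative lower bound on template sensitivity for all weights nor its trade-off with CoT length was known.

**Origins of the techniques.** Reducing to one variable by averaging is standard in the polynomial method (Nisan and Szegedy, 1994). The extrapolation arguments in Appendices C.2 and C.3 are classical; see Nazarov et al. (2003) for Remez inequalities for analytic functions. Nacu and Peres (2005) link analyticity to stopping times with exponential tails, a link that reappears in Lemma C.2.

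Our circuit uses the noise model of von Neumann (1956) and Pippenger (1985), and geometrically shrinking expander layers as in Spielman (1996). Its gate saves degree by iterated composition, as in Nisan and Szegedy (1994).

## C Proof of Theorems 2.2 and 2.4

### C.1 Preliminaries

Given $\xi,\xi'\in\Sigma^N$ and $A\subseteq[N]$, let $\xi^A$ agree with $\xi'$ on $A$ and with $\xi$ elsewhere. For $F:\Sigma^N\to\mathbb R$, define
$$\nabla_SF(\xi,\xi')=\sum_{A\subseteq S}(-1)^{|S\setminus A|}F(\xi^A),\qquad \|F\|_r=\max_{\xi,\xi'}\sum_{S\subseteq[N]}r^{|S|}\,|\nabla_SF(\xi,\xi')|.$$
The difference $\nabla_SF$ depends on $\xi'$ only through its coordinates in $S$. Swapping $\xi_n$ and $\xi_n'$ for some $n\in S$ only changes its sign.

**Lemma C.1 (One Forward Pass).** *There are $L>0$ and $r_0,c_0\in(0,1]$, depending only on the weights, with the following property. For any template and fixed string $w$, let $p_v(\xi)$ be the probability that token $v$ follows $z(\xi)w$. Then $p_v\ge c_0$, and for all $\xi,\xi'$ and $r\le r_0$,*
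$$\sum_{v\in\mathcal V}\sum_{S\neq\emptyset}r^{|S|}\,|\nabla_Sp_v(\xi,\xi')|\le Lr.$$

*Proof.* Let $u\in[0,1]^N$. If token $j$ depends on demonstration $n$, replace its embedding by
$$(1-u_n)\,\mathrm{emb}(z_j(\xi))+u_n\,\mathrm{emb}(z_j(\xi')).$$
Every state becomes a smooth function of $u$. For such a function $f$, write $\partial_S=\prod_{n\in S}\partial/\partial u_n$ and
$$[f]_r=\sum_{S\ne\emptyset}r^{|S|}\sup_u\|\partial_Sf(u)\|_1.$$

Call a family of functions with values in a fixed $\mathbb R^m$ *tame* if it is uniformly bounded and $[f]_r=O(r)$ as $r\to0$, uniformly over the family. The value of $N$ may vary within a family. Concatenating a bounded number of tame functions preserves tameness. So does taking convex combinations of any length with constant coefficients.

Composition with a fixed analytic map $\psi$ also preserves tameness, provided all values lie in one compact subset of its domain. On that set, $\|\mathrm d^k\psi\|\le H\,k!\,\rho^{-k}$ for some $H,\rho>0$. By Faà di Bruno's formula,
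$$\partial_S(\psi\circ f)=\sum_{\{S_1,\dots,S_k\}}\mathrm d^k\psi(f)[\partial_{S_1}f,\dots,\partial_{S_k}f],$$
where the sum runs over partitions of $S$. Each partition corresponds to $k!$ ordered tuples. Summing over $S$ and dropping the requirement that the parts be disjoint gives
$$[\psi\circ f]_r\le H\sum_{k\ge1}([f]_r/\rho)^k\le 2H[f]_r/\rho\qquad\text{whenever }[f]_r\le\rho/2.\tag{3}$$

Consider the family of states at a given layer, over all $N$, templates, strings $w$, schemes, pairs $(\xi,\xi')$ and positions. The initial states are tame, since each is bounded and affine in at most one $u_n$.

Suppose the states entering a layer are tame. By (3), the functions
$$e^{\langle Q(h_j),R_{jk}K(h_k)\rangle}\,(V(h_k),1)$$
are tame, where $R_{jk}$ is treated as a bounded constant input. Their averages under $\pi_{j\cdot}$ are tame too. The last coordinate of such an average is bounded below by a positive constant, so (3) applies to the quotient (2), and then to $\Phi$.

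By induction, the logits and the vector $(p_v)_v$ are tame. Bounded logits give $p_v\ge c_0$. Finally, $\nabla_Sp_v(\xi,\xi')$ is the integral of $\partial_Sp_v$ over $[0,1]^S$ with the other coordinates set to zero. This proves the stated bound. ∎

**Lemma C.2 (Sampled Generation).** *Let $r=\min\{r_0,c_0/(2L)\}$. Then $\|q_z\|_r\le2^T$ for $T$ sampled tokens, and $\|q_z\|_r\le4/c_0$ for self-terminating generation.*

*Proof.* Let $F_w(\xi)$ be the answer probability given that $w$ has been generated, so that $F_w=\sum_vp_vF_{wv}$. Iterating the product rule for a single difference gives
$$\nabla_S(pF)(\xi,\xi')=\sum_{A\subseteq S}\nabla_Ap(\xi,\xi')\,\nabla_{S\setminus A}F(\xi^A,\xi').$$
Hence
$$\|F_w\|_r\le\max_{\xi,\xi'}\sum_v\Big(p_v(\xi)+\sum_{A\neq\emptyset}r^{|A|}|\nabla_Ap_v(\xi,\xi')|\Big)\|F_{wv}\|_r.\tag{4}$$
For a finished string, $F_w$ is the constant $0$ or $1$. By (4) and Lemma C.1, each step multiplies the largest norm by at most $1+Lr\le2$. This proves the first claim.

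For the second, impose a length cap and assign value $0$ to unfinished strings. Let $m_j$ be the largest norm with $j$ steps remaining. Separating the stop token in (4) gives
$$m_{j+1}\le(1+Lr)+(1-c_0+Lr)m_j\le2+(1-c_0/2)m_j.$$
Thus $m_j\le4/c_0$ for all $j$. As the cap grows, the answer probabilities converge pointwise on the finite set $\Sigma^N$, and the bound passes to the limit. ∎

So $\|\Delta\|_r\le M$, where $M=2^{T+1}$ or $M=8/c_0$, respectively. From now on, $\xi^A$ always denotes replacement by the witness $\xi^*$.

**Lemma C.3 (The Path to the Witness).** *The polynomial $g(s)=\mathbb E_s\Delta$ satisfies $|g|\le M$ on $\Omega=\{s\in\mathbb C:\operatorname{dist}(s,[0,1])<r\}$. Its coefficient of $s^k$ is*
$$a_k=\sum_{|S|=k}\mathbb E\,\nabla_S\Delta(\xi,\xi^*).$$

*Proof.* Fix $s\in[0,1]$, and let $A$ contain each index independently with probability $s$. Given $\xi$, increasing $s$ by $h$ moves mass $h$ from $\xi_n$ to $\xi_n^*$ in every coordinate. Expanding the product measure gives the polynomial identity
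$$g(s+h)=\mathbb E_{\xi,A}\sum_Sh^{|S|}\,\nabla_S\Delta(\xi^{A\setminus S},\xi^*).$$
The difference on the right equals $\pm\nabla_S\Delta(\xi^A,\xi^{[N]\setminus A})$, whose arguments do not depend on $S$. Hence $|g(s+h)|\le M$ for complex $|h|\le r$. Setting $s=0$ gives the coefficients. ∎

Let $\varphi$ be the conformal map from the unit disc onto $\Omega$ with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry it is real and increasing on $(-1,1)$. Put $\omega=\varphi^{-1}(1)\in(0,1)$ and $G=g\circ\varphi$. Then
$$|\varphi|\le2,\qquad |G|\le M,\qquad |G(\omega)|\ge\gamma.$$
Since $\log(M/\gamma)=O(D)$ and $D\geq 1$, there is $C_1\ge1$, depending only on the weights, such that $d=\lceil C_1D\rceil$ satisfies
$$M\omega^d\le(1-\omega)\gamma/3.\tag{5}$$

### C.2 Proof of Theorem 2.2

Fix $\varepsilon>0$, and let $\mathcal B=\{|\Delta|\ge\varepsilon\}$ and $\eta=\mathbb P(\mathcal B)$.

**Step 1: Bound the Taylor coefficients.** For $|S|=k$,
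$$|\nabla_S\Delta(\xi,\xi^*)|\le2^k\varepsilon+\sum_{A\subseteq S}\mathbf 1[\xi^A\in\mathcal B]\,|\nabla_S\Delta(\xi^A,\xi^{S\setminus A})|.$$
Indeed, every difference on the right has the same absolute value as the one on the left. If no corner $\xi^A$ lies in $\mathcal B$, the first term suffices.

Let $\zeta$ be an independent copy of $\xi$. The list $\xi^A$ depends only on $\xi$ outside $A$, while $\xi^{S\setminus A}$ restricted to $S$ depends only on $\xi$ inside $A$. Moreover, $\xi^A$ has the law of $\zeta$ conditioned on agreeing with $\xi^*$ on $A$, an event of probability at least $\delta^k$. So the term indexed by $A$ has expectation at most
$$\delta^{-k}\,\mathbb E\big[\mathbf 1[\zeta\in\mathcal B]\,|\nabla_S\Delta(\zeta,\xi^{S\setminus A})|\big].$$
Let $A'$ be an independent uniform subset of $[N]$. The sum of these bounds over $A\subseteq S$ and $|S|=k$ equals
$$(2/\delta)^k\,\mathbb E\Big[\mathbf 1[\zeta\in\mathcal B]\sum_{|S|=k}|\nabla_S\Delta(\zeta,\xi^{A'})|\Big].$$
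The inner sum is at most $Mr^{-k}$. Therefore
$$|a_k|\le\binom Nk2^k\varepsilon+\Big(\frac2{\delta r}\Big)^kM\eta.\tag{6}$$

**Step 2: Extrapolate to the witness.** Write $G(w)=\sum_jb_jw^j$. Cauchy's estimate gives $|b_j|\le M$. Since $\varphi(0)=0$, for $j<d$ the number $b_j$ is also the $j$-th coefficient of $\sum_{k<d}a_k\varphi^k$, so $|b_j|\le\sum_{k<d}2^k|a_k|$. Evaluating at $\omega$ gives
$$(1-\omega)\gamma\le\sum_{k<d}2^k|a_k|+M\omega^d.$$
We have $\sum_{k<d}\binom Nk\le\binom{N+d}d\le(e(1+N/d))^d$. Together with (5) and (6), this yields
$$\tfrac23(1-\omega)\gamma\le\big(4e(1+N/d)\big)^d\varepsilon+\Big(\frac4{\delta r}\Big)^dM\eta.$$

**Step 3: Choose $\varepsilon$.** Take $\varepsilon=(2+N/D)^{-CD}$. Since $D\le d\le2C_1D$ and $\gamma\ge e^{-D}$, the first term is at most $(1-\omega)\gamma/3$ for a large enough constant $C$. After enlarging $C$ if necessary,
$$\eta\ge\frac{(1-\omega)\gamma}{3M}\Big(\frac{\delta r}4\Big)^d\ge e^{-CD}.$$
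The bound on the mean follows from $e\le(2+N/D)^2$. ∎

### C.3 Proof of Theorem 2.4

Suppose that $E=\{s\in[0,1]:|g(s)|\le\varepsilon\}$ has measure greater than $\lambda$. The closed set $\varphi^{-1}(E)\subseteq[0,\omega]$ then has measure greater than
$$\lambda'=\lambda\big/\max_{[0,\omega]}\varphi'<1.$$
Choosing greedily from the left, we find points $w_1<\dots<w_d<\omega$ in it with consecutive gaps at least $\lambda'/d$.

Let $B(w)=\prod_j\frac{w-w_j}{1-w_jw}$. It has modulus $1$ on the unit circle, and each factor lies in $(0,\omega]$ at $w=\omega$. Apply the residue theorem to $G(w)/(B(w)(w-\omega))$ on circles of radius tending to $1$, and multiply by $B(\omega)$. This gives
$$|G(\omega)|\le\frac{M\omega^d}{1-\omega}+\varepsilon\sum_{j=1}^d\left|\frac{B(\omega)}{B'(w_j)(\omega-w_j)}\right|.$$
The $j$-th summand is at most
$$\frac1{1-\omega}\prod_{k\ne j}\frac1{|w_j-w_k|}\le\frac{(d/\lambda')^{d-1}}{(1-\omega)(j-1)!\,(d-j)!}.$$
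Summing, and using $d^{d-1}/(d-1)!\le e^d$ and (5), we obtain
$$\tfrac23(1-\omega)\gamma\le(2e/\lambda')^d\varepsilon.$$
This is false for $\varepsilon=(\lambda/2)^{CD}$ when $C$ is a sufficiently large constant. ∎

## D Proof of Theorem 3.1 and Proposition 3.2

### D.1 Preliminaries

We identify functions on $\{\pm1\}^b$ with their multilinear polynomials. Set $b=7^{11}$.

**Lemma D.1 (A Robust Gate).** *There is $\chi:\{\pm1\}^b\to\{\pm1\}$ that equals $1$ whenever at most three inputs are $-1$, and whose monomials all have degree at least $4b/5$.*

*Proof.* Let $\psi_1(y)=y_1\cdots y_7\operatorname{Maj}(y)$. Majority has mean zero, so $\deg\psi_1\le6$. Define $\psi_h$ by applying $\psi_1$ to seven copies of $\psi_{h-1}$ on disjoint inputs. Then $\deg\psi_h\le6^h$.

If at most three inputs are $-1$, then $\psi_h$ equals the product of its inputs. Indeed, by induction each copy outputs its own product, at most three of these are $-1$, and so their majority is $1$.

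Put $\chi(y)=\psi_{11}(y)\prod_ky_k$. Its monomials have degree at least $7^{11}-6^{11}\ge4b/5$. ∎

**Expanders.** For every sufficiently large $n$, say $n\ge n_0\ge65$, there is a simple $64$-regular graph on $n$ vertices whose second adjacency eigenvalue is at most $2\sqrt{63}+0.1<16$ (Friedman, 2008; Alon, 2021). By the Rayleigh quotient bound, at least $48\sigma(1-\sigma)n$ edges leave any set of $\sigma n$ vertices.

**The circuit.** Take layers $W_0,\dots,W_J$ of sizes $n_j=n_0(40b)^j$, and write $n=n_J$. For $j<J$, place such a graph on $W_j$. Split $W_{j+1}$ into $40n_j$ blocks of size $b$, with one block for each of the $32n_j$ edges and eight for each vertex. A vertex *owns* its eight blocks and the blocks of its $64$ edges. Every block has at most two owners.

Set
$$\theta=\min\Big\{\frac1{144b^2},\frac1{200n_0}\Big\},\qquad\nu=\theta/2.$$
The bits $Y_v\in\{\pm1\}$ for $v\in W_J$ are independent with means $m_v$. Every other bit is
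$$Y_v=\epsilon_v\prod_{B\text{ owned by }v}\chi(Y_B),$$
where the $\epsilon_v$ are fresh independent signs, equal to $-1$ with probability $\nu$. The output is $Z=\prod_{v\in W_0}Y_v$. The circuit has fewer than $2n$ bits.

**Lemma D.2 (High Degree).** *There are coefficients $c_S$, independent of the means, with $\sum_S|c_S|\le2^{n/2}$ and*
$$\mathbb EZ=\sum_{S\subseteq W_J,\ |S|\ge n/10}c_S\prod_{v\in S}m_v.$$

*Proof.* Let $S\subseteq W_j$ have size $\sigma n_j$, with $j<J$ and $\sigma\ge1/10$. Since $\chi^2=1$, the mean of $\prod_{v\in S}Y_v$ given layers $j+1,\dots,J$ is
$$(1-2\nu)^{|S|}\prod_B\chi(Y_B),$$
where $B$ runs over the blocks with exactly one owner in $S$.

There are at least $(8\sigma+48\sigma(1-\sigma))n_j$ such blocks. The factor in parentheses is concave and exceeds $5$ at both $\sigma=1/10$ and $\sigma=1$. The blocks are disjoint, so every monomial of the product has degree at least $5n_j\cdot4b/5=n_{j+1}/10$.

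Starting from $S=W_0$, induction shows that all monomials of $\mathbb E[Z\mid Y_{W_J}]$ have degree at least $n/10$. This function is bounded by $1$, so Parseval's identity and Cauchy–Schwarz give $\sum|c_S|\le2^{n/2}$. Taking expectations over the independent inputs finishes the proof. ∎

**Lemma D.3 (Reliability).** *If $m_v=1-2\nu$ for all $v\in W_J$, then $\mathbb EZ\ge0.99$.*

*Proof.* We show that for every subset $S$ of a layer,
$$\mathbb P(Y_v=-1\text{ for all }v\in S)\le\theta^{|S|}.$$
This holds in $W_J$ by independence. Suppose it holds in $W_{j+1}$. Call a block *faulty* if at least four of its bits are $-1$. Any $k$ given blocks are all faulty with probability at most $(b\theta)^{4k}$.

Let $A\subseteq W_j$. There are $72^{|A|}$ ways to select an owned block for each vertex of $A$, and each selection contains at least $|A|/2$ distinct blocks. So the probability that every vertex of $A$ owns a faulty block is at most
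$$(72b^2\theta^2)^{|A|}\le(\theta/2)^{|A|}.$$

If $Y_v=-1$, then $v$ owns a faulty block or $\epsilon_v=-1$. The signs in $W_j$ are independent of the bits in $W_{j+1}$. Summing over $A\subseteq S$ gives the bound $(\theta/2+\nu)^{|S|}=\theta^{|S|}$.

Finally, $\mathbb P(Z=-1)\le n_0\theta\le1/200$. ∎

### D.2 Proof of Theorem 3.1

**Step 1: Define the generation.** Give the tokens $\pm1$ the logits $\pm a$, so that the sampled token has mean $\tanh a$. Let $\bar x,\bar y$ be the averages of the demonstration inputs and outputs, and put
$$\hat t=\bar y-\frac{1+\bar x}2=t\cdot\frac{1-\bar x}2.$$
Thus $t\hat t$ is the fraction of identifying demonstrations. Define $\Lambda$ by $\tanh\Lambda=1-2\nu$.

Suppose $T\ge11n_0$. Take the largest $J$ with $n\le T/11$, so that $n>T/(440b)$. Assign disjoint sets $I_v$ of $11$ demonstrations to the bits $v\in W_J$. Generate the layers in the order $W_J,\dots,W_0$, then fillers, then the answer as token $T$, using
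$$a=\begin{cases}\Lambda\,\bar x\prod_{k\in I_v}\frac{1+x_k}2&\text{for }v\in W_J,\\[2pt] \Lambda\prod_{B\text{ owned by }v}\chi(Y_B)&\text{for other circuit bits},\\[2pt] 0&\text{for fillers},\\[2pt] 48\hat t+3iZ&\text{for the answer.}\end{cases}$$
Given the prompt, this runs the circuit with input means that do not depend on $i$.

If $T<11n_0$, generate $T-1$ fillers and then the answer, with $Z$ replaced by $\bar x(1+x_1)/2$.

**Step 2: Realize it with fixed weights.** Take $Q=K=0$, and let $V$ return the token value. Two heads use uniform weights on the inputs and on the outputs to compute $\bar x$ and $\bar y$. A bounded number of further heads use point masses $\pi_{j\cdot}$ to fetch the instruction and the individual tokens in the relevant formula.

Let $P_j$ be a one-hot code for which of the five formulas applies at position $j$. Then $a$ is one fixed polynomial in $P_j$ and the head outputs. Let $\Phi$ compute it, and set $U(a)=(a,-a)$. Only the positional scheme depends on $N$ and $T$, and nothing depends on $t$.

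**Step 3: Verify (a) and (b).** On the witness, $\bar x=1$ and $\hat t=0$. The answer multiplied by $i$ has mean $\tanh(3)\,\mathbb EZ\ge0.98$. This follows from Lemma D.3, or from $Z=1$ when $T<11n_0$, and proves (a).

If $t\hat t\ge1/8$, the final logit satisfies $ta\ge3$. This proves (b).

**Step 4: Verify (c) and (d).** Suppose $T\ge11n_0$. Since $Z=\pm1$,
$$\Delta(\xi)=\tfrac12\big(\tanh(48\hat t+3)-\tanh(48\hat t-3)\big)\,\mathbb E[Z\mid\xi].$$
By Lemma D.2, $\Delta\ne0$ requires at least $n/10$ of the sets $I_v$ to be entirely ambiguous. For $s\le1/2$ these events are independent, each with probability at most $(3/4)^{11}<1/20$. Hoeffding's inequality gives $\mathbb P_s(\Delta\ne0)\le e^{-n/200}$, proving (c).

Next, $|m_v|\le\min\{1,\Lambda|\bar x|\}$, so Lemma D.2 gives $|\Delta|\le2^{n/2}(\Lambda|\bar x|)^{n/10}$. Khintchine's inequality gives $\mathbb E_0|\bar x|^k\le(k/N)^{k/2}$ for real $k\ge2$. With $k=n/10$ and $C_2=2^{10}\Lambda^2$, we obtain
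$$\mathbb E_0|\Delta|\le(C_2T/N)^{n/20}.$$
If $N/T\ge3C_2^2$, this is at most $(2+N/T)^{-n/40}$, proving (d). Otherwise $N/T$ is bounded, and (d) follows from (c) after decreasing $c$.

Finally, suppose $T<11n_0$. Then $\Delta=0$ unless $x_1=1$, and $|\Delta|\le3|\bar x|$. Hence $\mathbb P_s(\Delta\ne0)\le3/4$ and $\mathbb E_0|\Delta|\le\min\{3/4,3/\sqrt N\}$. Since $T$ is bounded, (c) and (d) hold for a small enough $c$. ∎

### D.3 Proof of Proposition 3.2

**Part 1.** If all $|\operatorname{Im}a_v|<\pi/3$, then $|\sum_ve^{a_v}|\ge\frac12\sum_v|e^{a_v}|$. Softmax is therefore holomorphic and bounded on this region, and (3) holds for it with constants uniform on $\mathbb R^{\mathcal V}$.

The unscaled logits are tame. So for $r=r_1\tau$, with a small constant $r_1$, the sum in Lemma C.1 is at most $1$. By (4), we may again take $M=2^{T+1}$.

Apply the Schwarz–Pick lemma to $\varphi^{-1}$ on discs of radius $r$ centered on $[0,1]$. It gives $(\operatorname{artanh}\varphi^{-1})'\le1/r$ on that interval, so
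$$1-\omega\ge1-\tanh(1/r)\ge e^{-2/r}.$$
Thus (5) holds with $C_1=e^{O(1/\tau)}$, and Appendix C.2 gives $C=e^{O(1/\tau)}$.

**Part 2.** Use $a=48\hat t+3i$ with greedy decoding, or $a=48\hat t+12i\,\mathrm{ReLU}(\bar x-3/4)$ with sampling. Both equal $3i$ on the witness, which gives (a).

If at least $N/8$ demonstrations are identifying, both satisfy $ta\ge3$, which gives (b). In that case the greedy answer is $t$ and the ReLU term vanishes, so $\Delta=0$. For $s\le1/2$, Hoeffding's inequality bounds the probability of fewer identifying demonstrations by $e^{-N/32}$. ∎
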